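\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\inr}{\mathsf{INR}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}

\title{On Symmetric Gaussian Interfering MACs:\\ A Short Proof of Capacity under
Mixed Strong--Extremely Strong Interference}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Chaaban, Sezgin,
Bandemer and Paulraj on the capacity region of two symmetric interfering
Gaussian 2-user multiple access channels under mixed strong--extremely strong
interference. It uses one mutual information inequality and one estimate for
nearest neighbor decoding. It needs no successive cancellation, typical sets or
multiple access coding theorem. The same argument gives their region under
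individually very strong interference, and also the region under very strong
combined interference when both cross links are strong. We show that their sum
capacity formula for very strong combined interference needs further
assumptions, and we give an elementary proof of their general sum capacity
upper bound.
\end{abstract}

\begin{IEEEkeywords}
Gaussian MAC, interference, capacity region, nearest neighbor decoding.
\end{IEEEkeywords}

\section{Introduction}
In a multiple access channel (MAC), one receiver listens to several independent
transmitters, as a base station does in the uplink. Its capacity region was
found by Ahlswede \cite{Ahlswede} and Liao \cite{Liao}.

In an interference channel (IC), each receiver also hears a transmitter whose
message it does not want. The Gaussian IC was solved under very strong
interference by Carleial \cite{Carleial}, and under strong interference by Sato
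\cite{Sato} and by Han and Kobayashi \cite{HK}.

Two adjacent cells show both effects and form an interfering MAC (IMAC).
Chaaban, Sezgin, Bandemer and Paulraj \cite{CSBP} studied the symmetric
Gaussian IMAC with two users per cell. Their main result
\cite[Theorem~1]{CSBP} is the capacity region when one cross link is strong and
the other is extremely strong. In their converse, a genie-aided receiver
rebuilds the other receiver's output and decodes a third message, after which
the 3-user MAC converse is applied. In their scheme, each receiver decodes one
interferer against the other three signals, cancels it, and then runs a 3-user
MAC decoder. The two resulting MACs share codebooks, so the MAC coding theorem
is needed in its random coding form. Earlier results of this type concern a MAC
interfering with a single link \cite{PIMAC} and the 3-user IC
\cite{ThreeUser}.

We prove this theorem in its full parameter range with a single decoding step
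and without any coding theorem. Each receiver picks the nearest noiseless
output, and Markov's inequality bounds all types of error in the same way. The
converse is one application of the chain rule, with no auxiliary decoder. The
extremely strong condition is used only to add two rate inequalities. The whole
proof consists of Lemmas~\ref{Outer} and~\ref{Inner}, rule~\eqref{Rule}, and
the paragraph that proves Theorem~\ref{MSES}.

The gain is in the number of steps and prerequisites; the individual devices
are known. Lemma~\ref{Outer} is Sato's noise comparison, written in the mutual
information form familiar from \cite{HK,CostaElGamal}. Lemma~\ref{Inner} is the
standard inner bound from decoding all messages, proved by a likelihood ratio
estimate in the manner of \cite{Shannon,PPV}. It is also known that joint
decoding does at least as well as cancellation; see \cite{BET}. The closest
arguments are \cite[Theorem~2]{PIMAC} and, for one-sided interference with
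three transmitters, Zhu, Shang, Chen and Poor \cite[Corollary~3]{Zhu}. Both
discard redundant joint decoding constraints, as we do. The first takes its
inner bound from the MAC theorem, and the second from a rate splitting region.

Since our scheme is the same in every regime, the other results of \cite{CSBP}
on very strong interference can be examined with little extra work. We recover
the region under individually very strong interference. Under very strong
combined interference, the sum capacity stated in \cite[Theorem~3]{CSBP} is
incorrect in general. We give a counterexample. When both cross links are
strong, we determine the capacity region in this regime and the exact range in
which the stated formula holds.

Finally, we prove the upper bound \cite[Theorem~4]{CSBP} using the exact
cancellation of entropies from \cite{ETW}. This avoids the worst-case noise
lemma \cite{DiggaviCover}, on which the related proofs in \cite{AV,PIMAC} rely.
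None of these additions is needed for the main theorem.

\section{System Model}
We use the model of \cite{CSBP}. Over a block of length $n$, all signals are
vectors in $\mathbb{R}^n$, and the outputs are
\begin{align*}
Y_1&=X_1+X_2+h_1X_3+h_2X_4+Z_1,\\
Y_2&=h_1X_1+h_2X_2+X_3+X_4+Z_2.
\end{align*}
The input $X_i$ is a function of a message $M_i$ that is uniform on a set of
size $\lceil 2^{nR_i}\rceil$. The four messages and the noises
$Z_1,Z_2\sim\mathcal{N}(0,I_n)$ are independent. Receiver 1 wants $(M_1,M_2)$
and receiver 2 wants $(M_3,M_4)$. The other two transmitters are the
\emph{interferers} of that receiver.

The power constraints are $\E\|X_i\|^2\le nP_i$, with $P_3=P_1$ and $P_4=P_2$.
Our codes meet these limits for every codeword, so the results hold under that
convention too. We write
\[
P=P_1+P_2,\qquad \inr=h_1^2P_1+h_2^2P_2 .
\]
Exchanging the two cells leaves the model unchanged.

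A tuple $R=(R_1,\dots,R_4)\in\mathbb{R}_+^4$ is achievable if some sequence of
codes with these rates has vanishing probability that a wanted message is
decoded wrongly. The closure of the set of such tuples is the capacity region
$\cC$, and $C_\Sigma$ is the maximum of $\sum_iR_i$ over $\cC$. Logarithms are
to base 2.

From information theory we use only the basic rules for entropy and mutual
information, the data processing and Fano inequalities, and the maximum entropy
bound \cite{CoverThomas}
\begin{equation}
\label{MaxEnt}
h(V)\le\tfrac n2\log(2\pi ev)\quad\text{if }\ \E\|V-\E V\|^2\le nv .
\end{equation}

\section{Main Results}
Let $\gamma(x)=\frac12\log(1+x)$, and let $h_{ij}\in\{1,h_1,h_2\}$ be the gain
from transmitter $i$ to receiver $j$. All regions below are built from one
family of inequalities.

\begin{definition}
For $T\subseteq\{1,2,3,4\}$ and $j\in\{1,2\}$, put $R(T)=\sum_{i\in T}R_i$ and
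$Q_j(T)=\sum_{i\in T}h_{ij}^2P_i$. The constraint $[T,j]$ is
\[
R(T)\le\gamma(Q_j(T)).
\]
The set of nonnegative $(R_i)_{i\in S}$ satisfying $[T,j]$ for all
$T\subseteq S$ is denoted by $\cC^M(S,j)$.
\end{definition}

This polytope is the MAC region of \cite{CSBP}, but we do not use its
operational meaning. Constraints can be added by means of the identity
\begin{equation}
\label{Add}
\gamma(x)+\gamma(y)=\gamma\big(x+(1+x)y\big).
\end{equation}
For disjoint sets $S$ and $B$, it shows that
\begin{equation}
\label{Rule}
\begin{gathered}
{[S,1]}\text{ and }[B,2]\text{ imply }[S\cup B,1]\\
\text{whenever }\ (1+Q_1(S))\,Q_2(B)\le Q_1(B).
\end{gathered}
\end{equation}

The first lemma says that certain constraints are necessary. The second says
that all of them together are sufficient.

\begin{lemma}
\label{Outer}
Suppose that $T$ contains either no interferer of receiver $j$, or exactly one
interferer $k$, with $h_{kj}^2\ge1$. Then every $R\in\cC$ satisfies $[T,j]$.
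\end{lemma}

\begin{proof}
By symmetry let $j=1$. Put $A=T\cap\{1,2\}$, $B=T\setminus A$, and
$V=\sum_{i\in T}h_{i1}X_i+Z_1$. Since $Y_1-V$ is independent of $(M_A,V)$, data
processing gives $I(M_A;Y_1)\le I(M_A;V)$.

If $B=\{k\}$, then jointly with $M_k$ the output $Y_2$ has the law of
$X_k+Z_1/h_{k1}$ plus an independent vector. This vector consists of the other
three signals and Gaussian noise of variance $1-h_{k1}^{-2}\ge0$. Hence
\[
I(M_k;Y_2)\le I(M_k;h_{k1}X_k+Z_1)=I(M_k;V|M_A).
\]
Whether or not $B$ is empty, Fano's inequality now gives, for achievable $R$,
\begin{align*}
nR(T)-o(n)&\le I(M_A;Y_1)+I(M_B;Y_2)\\
&\le I(M_A;V)+I(M_B;V|M_A)\\
&=h(V)-h(Z_1)\le n\gamma(Q_1(T)).
\end{align*}
The last step is \eqref{MaxEnt}, as the summands of $V$ are independent. Divide
by $n$, let $n\to\infty$, and take the closure.
\end{proof}

\begin{lemma}
\label{Inner}
If $R\in\mathbb{R}_+^4$ satisfies $[T,j]$ for all $T$ and $j$, then $R\in\cC$.
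\end{lemma}

\begin{proof}
It suffices to achieve $\theta R$ for each $0<\theta<1$. Draw all codewords
independently, those of user $i$ from $\mathcal{N}(0,\theta P_iI_n)$. Each
receiver picks a message quadruple whose noiseless output is nearest to its
observation. Let $\varphi_v$ be the density of $\mathcal{N}(0,vI_n)$.

Fix the sent quadruple, a receiver $j$, and a nonempty set $T$. A
\emph{rival} is a quadruple that differs from the sent one exactly in the
positions $T$. There are at most $2^{n\theta R(T)}$ rivals. If $Q_j(T)=0$, then
$R(T)=0$ and there are none, so assume $q=\theta Q_j(T)>0$.

Put $V=\sum_{i\in T}h_{ij}X_i+Z_j$. Subtracting a rival's noiseless output from
$Y_j$ leaves $V-U$, where $U$ has density $\varphi_q$ and is independent of
$(V,Z_j)$. The rival can be picked only if $\varphi_1(V-U)\ge\varphi_1(Z_j)$.
Since $\varphi_1*\varphi_q=\varphi_{1+q}$, Markov's inequality and the union
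bound give
\begin{equation}
\label{Markov}
\Pr(\text{a rival is picked}\mid V,Z_j)
\le 2^{n\theta R(T)}\frac{\varphi_{1+q}(V)}{\varphi_1(Z_j)} .
\end{equation}
The vectors $V$ and $Z_j$ have densities $\varphi_{1+q}$ and $\varphi_1$. By
the law of large numbers, $\frac1n\log$ of the right side therefore tends in
probability to
\[
\theta R(T)-\gamma(q)\le\theta\gamma(Q_j(T))-\gamma(\theta Q_j(T))<0,
\]
where the last step is strict concavity. So the left side of \eqref{Markov}
tends to zero in probability and, being at most 1, in mean. Summing over $T$
and $j$ shows that the average error probability vanishes.

Finally, let encoder $i$ send $0$ in place of any codeword of energy above
$nP_i$, with the decoders unchanged. Since $\theta<1$, this alters the
transmission with vanishing probability. For each $n$, some choice of codebooks
does at least as well as the average.
\end{proof}

\subsection{Capacity under mixed strong--extremely strong interference}
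We can now prove the main theorem.

\begin{definition}
The IMAC is in the regime MSES$(1,2)$ if
\begin{equation}
\label{MSESCond}
h_1^2\ge1,\qquad h_2^2\ge1+P_1+P_2+h_1^2P_1 .
\end{equation}
\end{definition}

\begin{theorem}[{\cite[Theorem~1]{CSBP}}]
\label{MSES}
Under \eqref{MSESCond},
\[
\cC=\left\{R\in\mathbb{R}_+^4:
\begin{array}{l}
(R_1,R_2,R_3)\in\cC^M(\{1,2,3\},1)\\
(R_1,R_3,R_4)\in\cC^M(\{1,3,4\},2)
\end{array}\right\}.
\]
\end{theorem}

Exchanging the two users within each cell gives the result for the regime
MSES$(2,1)$.

\begin{proof}
The listed constraints are necessary by Lemma~\ref{Outer}, since $h_1^2\ge1$.
Conversely, let $R$ satisfy them. They include $[\{4\},2]$ and $[S,1]$ for all
$S\subseteq\{1,2,3\}$. For such $S$, condition \eqref{MSESCond} gives
$(1+Q_1(S))P_2\le h_2^2P_2$, so \eqref{Rule} yields $[S\cup\{4\},1]$. Thus all
constraints hold at receiver 1, and by symmetry at receiver 2.
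Lemma~\ref{Inner} gives $R\in\cC$.
\end{proof}

\subsection{Capacity under individually very strong interference}
The next regime needs only a different choice of sets in \eqref{Rule}.

\begin{definition}
The interference is individually very strong if $h_1^2\ge1+P$ and
$h_2^2\ge1+P$.
\end{definition}

\begin{theorem}[{\cite[Theorem~2]{CSBP}}]
Under individually very strong interference,
\[
\cC=\cC^M(\{1,2\},1)\times\cC^M(\{3,4\},2).
\]
\end{theorem}

\begin{proof}
Necessity follows from Lemma~\ref{Outer}. For $S\subseteq\{1,2\}$ and
$B\subseteq\{3,4\}$,
\[
(1+Q_1(S))Q_2(B)\le(1+P)Q_2(B)\le Q_1(B).
\]
So \eqref{Rule} and symmetry give all constraints, and Lemma~\ref{Inner}
applies.
\end{proof}

\subsection{Capacity under very strong combined interference}
The third regime of \cite{CSBP} restricts only the total interference power.

\begin{definition}
The IMAC has very strong combined interference when
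\begin{equation}
\label{VSC}
\inr\ge P(1+P).
\end{equation}
\end{definition}

It is stated in \cite[Theorem~3]{CSBP} that \eqref{VSC} implies
$C_\Sigma=\log(1+P)$. For a counterexample, take $P_1=P_2=1$, $h_1=1$ and
$h_2=3$. Then \eqref{VSC} reads $10\ge6$, whereas Lemma~\ref{Outer} gives
\[
(R_1+R_2+R_3)+R_4\le\gamma(3)+\gamma(1)=\tfrac32<\log3 .
\]
When both cross links are strong, the following holds instead.

\begin{theorem}
Assume \eqref{VSC} and $h_1^2,h_2^2\ge1$. Then
\[
\cC=\cC^M(\{1,2,3,4\},1)\cap\cC^M(\{1,2,3,4\},2).
\]
If also $P_1,P_2>0$, then $C_\Sigma=\log(1+P)$ if and only if
\begin{equation}
\label{Extra}
h_1^2\ge\frac{1+P}{1+P_2}\quad\text{and}\quad h_2^2\ge\frac{1+P}{1+P_1}.
\end{equation}
\end{theorem}

\begin{proof}
By Lemma~\ref{Inner} and symmetry, the region follows if every $[T,1]$ is
necessary. Lemma~\ref{Outer} leaves only the sets $T\supseteq\{3,4\}$. If such
a set has at most three elements, then $[T,2]$ is necessary by
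Lemma~\ref{Outer}. It implies $[T,1]$, because
\[
Q_1(T)-Q_2(T)=\sum_{i\in\{1,2\}\setminus T}(h_i^2-1)P_i\ge0 .
\]
For $T=\{1,2,3,4\}$, apply \eqref{Rule} with $S=\{1,2\}$ and $B=\{3,4\}$. Its
hypothesis is exactly \eqref{VSC}.

For the sum capacity, put $u_i=\gamma(h_i^2P_i/(1+P))$. Then \eqref{Extra} is
equivalent to
\begin{equation}
\label{Extra2}
\min\{u_1+\gamma(P_2),\ u_2+\gamma(P_1)\}\ge\gamma(P).
\end{equation}
Adding $[\{1,2,3\},1]$ and $[\{4\},2]$ gives
$C_\Sigma\le\gamma(P)+u_1+\gamma(P_2)$. Likewise
$C_\Sigma\le\gamma(P)+u_2+\gamma(P_1)$. So \eqref{Extra2} is necessary for
$C_\Sigma=2\gamma(P)$.

Conversely, assume \eqref{Extra2} and put $r_i=\min\{u_i,\gamma(P_i)\}$.
Subadditivity of $\gamma$ and \eqref{VSC} show that $u_1+u_2$ and
$\gamma(P_1)+\gamma(P_2)$ are also at least $\gamma(P)$. Hence
$r_1+r_2\ge\gamma(P)$, and we can choose $R_i=R_{i+2}\in[0,r_i]$, $i=1,2$, with
$R_1+R_2=\gamma(P)$. For $S\subseteq\{1,2\}$ and $B\subseteq\{3,4\}$, we then
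have by \eqref{VSC} and \eqref{Add}
\begin{align*}
R(S\cup B)&\le\gamma(Q_1(S))+\gamma\big(Q_1(B)/(1+P)\big)\\
&\le\gamma(Q_1(S\cup B)).
\end{align*}
By symmetry and Lemma~\ref{Inner}, $R\in\cC$. Its sum rate is $2\gamma(P)$,
which is the largest possible by Lemma~\ref{Outer}.
\end{proof}

\subsection{An upper bound on the sum capacity}
The last result holds for arbitrary gains. We use the genie signals of
\cite{CSBP}, which follow \cite{AV}. Weakening the genie only improves the
bound, so we weaken it until the unknown entropies cancel, as they do in
\cite{ETW}.

\begin{theorem}[{\cite[Theorem~4]{CSBP}}]
For all real $\rho,\eta$ with $0<\eta^2\le1-\rho^2$,
\begin{equation}
\label{UB}
C_\Sigma\le\log\left(1+\frac1{\eta^2}
\left(\inr+\frac{\mathsf{A}}{1-\rho^2+\inr}\right)\right),
\end{equation}
where
\[
\mathsf{A}=P_1(\eta-\rho h_1)^2+P_2(\eta-\rho h_2)^2+P_1P_2(h_1-h_2)^2 .
\]
\end{theorem}

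\begin{proof}
Put $c=\rho\eta$, $t=\eta^2$, $g=h_1P_1+h_2P_2$, and
\[
K=\begin{pmatrix}1+\inr&c\\c&t\end{pmatrix}\succ0,\quad
G=\begin{pmatrix}P&g\\g&\inr\end{pmatrix}\succeq0 .
\]
Expansion gives $\det K=\eta^2(1-\rho^2+\inr)$ and
\[
\det(K+G)=\det K+(1-\rho^2+\inr)\,\inr+\mathsf{A}.
\]
So the right side of \eqref{UB} is
\[
\log\frac{\det(K+G)}{\det K}=\log\det\big(I_2+G^{1/2}K^{-1}G^{1/2}\big),
\]
which is nonincreasing in $t$ for fixed $c$. By hypothesis $t+c^2/t\le1$, and
this expression is at least 1 at $t=1$. Raising $t$, we may thus assume
$t+c^2/t=1$. Then $\det K=t(t+\inr)$.

Write $Z_j=(c/t)N_j+N_j'$, where $N_1,N_1',N_2,N_2'\sim\mathcal{N}(0,tI_n)$ are
independent of each other and of the messages. Define
\[
S_1=h_1X_1+h_2X_2+N_1,\quad S_2=h_1X_3+h_2X_4+N_2 .
\]
Since $N_1'$ and $N_2$ have the same law,
\[
h(Y_1|S_1,M_1,M_2)=h(h_1X_3+h_2X_4+N_1')=h(S_2).
\]
Therefore
\begin{align*}
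I(M_1,M_2;Y_1,S_1)={}&h(Y_1|S_1)-h(N_1)\\
&+h(S_1)-h(S_2).
\end{align*}
Add the corresponding identity for receiver 2. For achievable $R$, Fano's
inequality gives
\[
n\sum_{i=1}^4R_i-o(n)\le\sum_{j=1}^2\big(h(Y_j|S_j)-h(N_j)\big).
\]
For real $\alpha$, we have $h(Y_j|S_j)\le h(Y_j-\alpha S_j)$. The inputs are
independent, so \eqref{MaxEnt} applies to $Y_j-\alpha S_j$ with
$v=(1,-\alpha)(K+G)(1,-\alpha)^{\mathsf T}$. The minimum over $\alpha$ is
$v=\det(K+G)/(t+\inr)$. Hence
\[
C_\Sigma\le\log\frac vt=\log\frac{\det(K+G)}{\det K}. \qedhere
\]
\end{proof}

\section{Conclusion}
The capacity region of the symmetric Gaussian IMAC under mixed
strong--extremely strong interference follows from one chain rule bound, one
estimate for nearest neighbor decoding, and the addition of two rate
constraints. The same steps cover individually very strong interference, and
very strong combined interference when both cross links are strong. In the
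latter regime, with positive powers, the interference-free sum capacity is
attained exactly under \eqref{Extra}.

\end{document}
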